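# On the Failure of the Operator Corona Theorem for LTV Systems on $\ell^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coprime factor margin of a linear time-varying (LTV) plant is taken here to be the reciprocal of the least gain of a causal solution of its Bezout equation. On $\ell^2$ it is given by the Operator Corona Theorem. We determine how far this extends to $\ell^p$. The corona condition guarantees a bounded causal linear solution exactly when $p\in\{1,2\}$ for left factorizations, and exactly when $p\in\{2,\infty\}$ for right factorizations. For $2<p\le\infty$ we construct single-input single-output plants with unbounded memory which satisfy the condition but admit no causal stabilizing controller. Other plants in the same family can be stabilized, but only by nonlinear controllers. For scalar left factors of joint norm at most one, memory $W$ and corona constant at least $\delta$, we show that the margin is at least a constant times $\delta(\delta/W)^{|1-2/p|}$. For $p>2$, nonlinear controllers halve this exponent, with a logarithmic loss at $p=\infty$, and neither exponent can be lowered uniformly in $\delta$.

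## Definitions and Notation

- $\ell^p$, $1\le p\le\infty$, consists of real sequences indexed by $t=0,1,\dots$. The norm of a vector-valued signal is the $p$-norm of all its entries. We put $1/p+1/p'=1$ and $\sigma:=|1/2-1/p|$.
- $P_n$ keeps the samples at times $t\le n$ and erases the others. A map $K$, linear or not, is *causal* if $P_nK=P_nKP_n$. A causal linear map is a lower triangular matrix. It is *strictly causal* if its diagonal vanishes.
- The gain $\|K\|_p$ is the least $\gamma$ such that $\|K(y)\|_p\le\gamma\|y\|_p$ for all $y$. A real matrix has the same norm on real and complex $\ell^p$.
- A causal matrix $F$ has *memory* $W$ if $F_{ts}=0$ for $t-s>W$.
- For $1<p<\infty$, $Js:=|s|^{p-1}\operatorname{sgn}s$, applied entrywise to vectors.
- $H:=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Kronecker products $\otimes$ are indexed lexicographically.

## 1. Introduction

For time-invariant plants, Glover and McFarlane [11] computed the largest normalized coprime factor uncertainty that one controller can tolerate. Georgiou and Smith [10] identified this problem with optimal robustness in the gap metric. For LTV plants on $\ell^2$, Dale and Smith [6] related stabilizability to coprime factorization, and a theory based on nest algebras is developed in [9]. Djouadi [7] expressed the margin $r_o$, the reciprocal of the least norm of a causal Bezout solution, through a time-varying Hankel operator. He also connected the problem with the Operator Corona Theorem of Arveson [2], in the sharp form of Katsoulis, Moore and Trent [13].

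The corona condition involves no inner product, and it is necessary for solvability of the Bezout equation on every $\ell^p$. It is therefore the natural candidate for extending [7] to other signal norms. The main case of interest is peak-to-peak gain, for which time-invariant coprime factor robustness was studied in [5].

In this paper we show that the extension fails, and we measure the failure. For $2\le p\le\infty$, one family of plants with a parameter $a>0$ has three thresholds (Theorem 2):

| Property | Holds for $a$ below, fails for $a$ above |
|---|---|
| stabilizable by a linear controller | $2^{-1/p'}$ |
| stabilizable by a causal controller | $2^{-1/2}$ |
| corona condition | $2^{-1/p}$ |

The thresholds coincide only at $p=2$. A variant of the construction determines all $p$ for which the corona theorem holds (Theorem 3). The theorem can be recovered for factors of finite memory, at a cost polynomial in the memory, and for $p>2$ we find the best exponents (Theorems 4 and 5). It also holds when the normalized corona constant is close to one (Theorem 6).

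Nonlinear controllers are known to improve the peak-to-peak performance of some linear plants [17], and to be necessary for some sets of plants [15]. Here they are necessary just to stabilize one known plant. For banded and similarly localized matrices, being bounded below is known not to depend on $p$ [1, 18]. Theorem 4 is a quantitative causal counterpart of that fact. We know of no earlier version of the counterexamples or of the sharp exponents.

Section 2 defines the margins and recalls the $\ell^2$ theorem. Section 3 contains the counterexamples, Section 4 the quantitative results, and Section 5 concludes.

## 2. The Corona Condition and the Stability Margin

Let $P=\hat M^{-1}\hat N$, where $\hat M,\hat N$ are scalar causal matrices bounded on $\ell^p$, the diagonal entries of $\hat M$ are nonzero, and $\hat N$ is strictly causal. A controller is any causal map $C$; continuity is not required. It *stabilizes* $P$ if the loop
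$$x=P(c+d_1),\qquad c=C(x+d_2)\tag{1}$$
has finite gain from $(d_1,d_2)$ to $(c,x)$.

Write $F:=(-\hat N,\ \hat M)$. A solution of the Bezout equation is a causal right inverse of $F$, that is, a causal map $K$ with $FK(y)=y$. For any bounded causal row $F$ with two scalar entries, define
$$r_p(F):=\sup_{K\text{ linear}}\|K\|_p^{-1},\qquad \tilde r_p(F):=\sup_{K}\|K\|_p^{-1}.$$
Both suprema are over causal right inverses of finite gain, and are zero if there are none. For normalized coprime factors, $r_2(F)$ is the number $r_o$ of [7]. The usual small gain argument gives these numbers their meaning.

**Lemma 1.** *A causal right inverse $K$ of $(-\hat N,\hat M)$ with finite gain determines a controller, linear if $K$ is. This controller stabilizes every plant with row $F+\Delta$, where $\Delta$ is strictly causal and $\|\Delta\|_p\|K\|_p<1$.*

**Proof.** Write $K=(K_1,K_2)$ and $m=x+d_2$. Let the controller compute $y=\hat Mm-\hat Nc$ and $c=K_1(y)$ recursively. Then $\hat MK_2(y)=y+\hat Nc=\hat Mm$, so $(c,m)=K(y)$. The plant equation $(F+\Delta)(c+d_1,m-d_2)=0$ becomes
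$$y=-\Delta K(y)+(F+\Delta)(-d_1,d_2).$$
Apply $P_n$, take norms and let $n\to\infty$. ∎

The *corona constant* $\delta_p(F)$ is the largest $\delta$ with the following property, and is zero if no $\delta>0$ has it:

> **(C)** For every $n$, each $y\in\ell^p$ vanishing before time $n$ equals $Fw$ for some $w$ vanishing before time $n$ with $\|w\|_p\le\|y\|_p/\delta$.

A causal map of finite gain preserves vanishing before time $n$. Hence
$$r_p(F)\le\tilde r_p(F)\le\delta_p(F)\le\|F\|_p.$$
For a column $G=\binom MN$ of right factors, the corona condition on $\ell^p$ reads
$$\|P_nGf\|_p\ge\delta\|P_nf\|_p\qquad\text{for all } n,f.\tag{2}$$

We shall use two elementary principles.

*Duality.* On a finite horizon, transposition followed by time reversal turns causal rows into causal columns. It turns (C) on $\ell^p$ into (2) on $\ell^{p'}$, and causal linear right inverses into causal linear left inverses, with the same constants.

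*Limits.* Suppose causal right inverses satisfying a common bound exist on all finite horizons. Their pointwise limit along a free ultrafilter is a causal right inverse with that bound, since each row of $F$ is finite. The limit is linear if they are.

**Theorem 1** (Operator Corona Theorem [2, 13]; see [7, Theorem 4]). *A bounded causal column $G$ on $\ell^2$ has a causal linear left inverse of norm at most $1/\delta$ if and only if (2) holds with $p=2$.*

The theorem holds on finite horizons as well, so the two principles give
$$r_2(F)=\tilde r_2(F)=\delta_2(F),\tag{3}$$
with the suprema attained when they are positive.

## 3. Stabilization Under the Corona Condition

Fix an invertible $2\times2$ matrix $B=(b_0\ \ b_1)$, and put
$$\beta:=\max(\|b_0\|_p,\|b_1\|_p),\qquad \kappa:=\min_{t\in\mathbb R}\big\|(b_0+tb_1\ \ \ b_1)\big\|_p .$$

Take a complete binary tree of height $L$, with leaves at height $0$. A node $v$ of height $h$ receives a time interval consisting, in this order, of

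1. $2^h$ *input slots* of $v$;
2. the intervals of its children $v0$ and $v1$, if $h>0$;
3. $2^h$ *output slots* of $v$.

The tree occupies $(L+1)2^{L+1}$ instants, and its leaves occur in lexicographic order. The $i$th input slot and the $i$th output slot of a node are called *partners*.

For an input signal $u$, let $u_v\in\mathbb R^{2^h}$ be its values in the input slots of $v$. For an output signal $x$, let $x_v$ be its values in the output slots. Define
$$(Du)_v:=u_v,\qquad (Ax)_v:=b_0\otimes x_{v0}+b_1\otimes x_{v1}.$$
Here $(Ax)_v=0$ at leaves, and the output signals $Du$ and $Ax$ vanish in all input slots. Both $D$ and $A$ are strictly causal. Put
$$F_L:=(-D,\ I-A).$$

Up to permutations and zero rows and columns, $A$ is a direct sum of copies of $B$. Therefore
$$\|A\|_p=\|B\|_p,\qquad \|F_L\|_p\le2+2\beta.\tag{4}$$
If $v_1,\dots,v_{2^j}$ are the descendants $j$ levels below a node $V$, in time order, then
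$$(A^jx)_V=(B^{\otimes j}\otimes I)(x_{v_1},\dots,x_{v_{2^j}}).\tag{5}$$
For $B=H$ this is the fast Walsh–Hadamard transform.

Place the trees of heights $L=1,2,\dots$ one after another in time. This gives a bounded row $F^B:=\bigoplus_LF_L$ and a strictly causal scalar plant $P^B:=(I-A)^{-1}D$.

**Lemma 2.** *If $\beta<1$, every direct sum of rows $F_L$ has corona constant at least $1-\beta$.*

**Proof.** Let $y$ vanish before time $n$. Split it as $y=y^0+y^1+y^2$, where $y^0$ lives on input slots, $y^1$ on output slots whose partners occur at time $n$ or later, and $y^2$ on the other output slots. Set
$$u=-D^Ty^1,\qquad x=y^0+\sum_{k\ge0}A^ky^2 .$$
Both signals vanish before time $n$, and $(I-A)x-Du=y$.

The interval of each node carrying $y^2$ contains $n$. These nodes therefore lie on one path from a leaf to a root. If $z$ is supported on such a path, so is $Az$. Moreover $\|Az\|_p\le\beta\|z\|_p$, because at most one child of each node contributes. Thus $\|\sum_kA^ky^2\|_p\le\|y^2\|_p/(1-\beta)$. The three parts of $(u,x)$ occupy disjoint coordinates, and the bound follows. ∎

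Condition (C) thus involves one path at a time. The next lemma shows that a causal controller must deal with all paths together.

**Lemma 3.** *On a tree of height $L$, let $d$ range over the signals supported in the output slots of the leaves. Let $c$ be a causal function of $d$, and let*
$$(I-A)x=Dc+d.\tag{6}$$

*(a) If $c$ is linear in $d$, then $\|x\|_p\ge\kappa^L\|d\|_p$ for some $d\ne0$.*

*(b) If $B=aH$ with $a>0$, and $p\ge2$, there is a $d$ of any prescribed norm with $\|x\|_p\ge(a\sqrt2)^L\|d\|_p$.*

**Proof.** By (5), the input $c_v$ at a node of height $h$ has the same effect on $x_{\rm root}$ as the vector $(B^{\otimes h})^{-1}c_v$ added to $d$ at the leaves below $v$. The input slots of $v$ precede all these leaves. Consequently
$$x_{\rm root}=B^{\otimes L}\xi,\qquad \xi_k=d_k+\psi_k(d_1,\dots,d_{k-1}),\quad 1\le k\le2^L,\tag{7}$$
for some functions $\psi_k$.

(a) Here $\xi=Td$, where $T$ is lower triangular with unit diagonal. Let $S=\begin{pmatrix}0&0\\1&0\end{pmatrix}$, so that $\kappa$ is the distance from $B$ to the line $\mathbb RBS$. The Hahn–Banach theorem gives a matrix $\Psi$ with
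$$\operatorname{tr}(\Psi B)=\kappa,\qquad \operatorname{tr}(\Psi BS)=0,$$
lying in the dual unit ball. That ball is the convex hull of the matrices $fg^T$ with $\|f\|_p=\|g\|_{p'}=1$. Vector $p$-norms are multiplicative under $\otimes$, so $\Psi^{\otimes L}$ lies in the corresponding dual ball in dimension $2^L$.

The second identity says that $\Psi B$ is lower triangular. Hence so is $(\Psi B)^{\otimes L}$, and
$$\|B^{\otimes L}T\|_p\ge\operatorname{tr}\big((\Psi B)^{\otimes L}T\big)=\operatorname{tr}\big((\Psi B)^{\otimes L}\big)=\kappa^L .$$

(b) Given $\eta>0$, choose $d_k=\pm\eta$ successively so that $|\xi_k|\ge\eta$. Since $H/\sqrt2$ is orthogonal,
$$\|x_{\rm root}\|_p\ge2^{L(1/p-1/2)}(a\sqrt2)^L\|\xi\|_2\ge(a\sqrt2)^L2^{L/p}\eta=(a\sqrt2)^L\|d\|_p.\qquad∎$$

Lemma 3 applies to any causal right inverse, with $(c,x)=K(d)$. It also applies to any controller in (1), with $d_1=D^Td$ and $d_2=0$. Indeed, (6) then holds, and induction on time shows that $x$ and $c$ are causal functions of $d$. In part (b), the disturbances on earlier trees may be fixed arbitrarily.

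To construct nonlinear controllers we use a dynamic game, as in $H^\infty$ control [4]. The parallelogram law is replaced by the smoothness inequality [3]
$$\|f+g\|_q^2+\|f-g\|_q^2\le2\|f\|_q^2+2(q-1)\|g\|_q^2,\qquad 2\le q<\infty.\tag{8}$$

**Lemma 4.** *Let $F$ be a causal row on a finite horizon $[0,N]$, let $Z$ be an injective matrix, and let $2\le q<\infty$. Suppose that, for every $n$, each $y$ vanishing before $n$ equals $Fw$ for some $w$ vanishing before $n$ with $\|Zw\|_q\le\gamma\|y\|_2$. Then $F$ has a causal right inverse $K$ with*
$$\|ZK(y)\|_q\le\gamma\sqrt{q-1}\,\|y\|_2 .$$

**Proof.** Put $\Gamma=(q-1)\gamma^2$. For $0\le n\le N+1$ define
$$g_n(v,z):=\min\{\|Zw\|_q^2:\ w_{<n}=v,\ (Fw)_{\ge n}=z\},$$
$$\Phi_n(v,z):=g_n(v,z)-\Gamma\|z\|_2^2,\qquad V_n(v):=\sup_z\Phi_n(v,z).$$
The constraints are feasible by hypothesis. Thus $g_n$ is finite and jointly convex, hence continuous. It is coercive in $v$ because $Z$ is injective.

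Let $w$ attain $g_n(v,z)$, and let $\zeta$ be an increment of $z$. Choose $k$ vanishing before $n$ with $Fk=\zeta$ and $\|Zk\|_q\le\gamma\|\zeta\|_2$. Testing with $w\pm k$ and using (8) gives
$$g_n(v,z+\zeta)+g_n(v,z-\zeta)\le2g_n(v,z)+2\Gamma\|\zeta\|_2^2 .$$
So $\Phi_n$ is concave in $z$. The hypothesis also gives $V_0\le0$.

Suppose $v=w_{<n}$ has been chosen and $y_n$ is revealed. Let $\Omega$ be the nonempty affine set of values $w_n$ for which $(Fw)_n=y_n$. For every continuation $z'$,
$$\min_{w_n\in\Omega}\Phi_{n+1}((v,w_n),z')=\Phi_n(v,(y_n,z'))+\Gamma y_n^2\le V_n(v)+\Gamma y_n^2 .$$
A continuous convex–concave function on closed convex sets, coercive in its convex variable, satisfies $\min\sup=\sup\min$ [8, Chapter VI]. We may therefore choose $w_n\in\Omega$, depending only on $v$ and $y_n$, such that
$$V_{n+1}(v,w_n)\le V_n(v)+\Gamma y_n^2 .$$
At the end, $\|Zw\|_q^2=V_{N+1}(w)\le\Gamma\|y\|_2^2$. ∎

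**Theorem 2.** *Let $2\le p\le\infty$, $a>0$ and $B=aH$.*

*(i) If $a<2^{-1/p}$, then $\delta_p(F^B)\ge1-a2^{1/p}$. If $a>2^{-1/p}$, then $\delta_p(F^B)=0$.*

*(ii) If $a<2^{-1/p'}$, then $P^B$ is stable and $r_p(F^B)>0$. If $a>2^{-1/p'}$, then $r_p(F^B)=0$ and no linear controller stabilizes $P^B$.*

*(iii) If $a<2^{-1/2}$, then $\tilde r_p(F^B)>0$ and a causal controller stabilizes $P^B$. If $a>2^{-1/2}$, then for every causal controller there is a $d_1\in\ell^p$ which, with $d_2=0$, gives $x\notin\ell^p$.*

**Proof.** (i) Here $\beta=a2^{1/p}$, so Lemma 2 gives the first claim. For the second, let $y$ be a unit impulse in the output slot of the last leaf of the $L$th tree, and let $n$ be that instant. All input slots of this tree precede $n$. Hence every solution allowed by (C) has $x_{\rm root}=b_1^{\otimes L}$, which has norm $\beta^L$.

(ii) Interpolation between $2$ and $\infty$ gives $\|H\|_p\le2^{1/p'}$. If $a2^{1/p'}<1$, then $I-A$ has a bounded causal inverse by (4), which proves the first claim.

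The matrix in the definition of $\kappa$ has rows $a(1+t,1)$ and $a(1-t,-1)$. One of them has $p'$-norm at least $a2^{1/p'}$. Thus $\kappa\ge a2^{1/p'}$, and Lemma 3(a) with $L\to\infty$ proves the second claim.

(iii) If $a\sqrt2>1$, apply Lemma 3(b) to the trees in succession, with $\|d\|_p=(a\sqrt2)^{-L/2}$ on the $L$th tree. The whole disturbance belongs to $\ell^p$, while the output on the $L$th tree has norm at least $(a\sqrt2)^{L/2}$.

Now let $a\sqrt2<1$. Choose $j\geq1$ with $2\sqrt j\,(a\sqrt2)^j\le\frac12$, and put $m=2^j$ and $q=2j$. We first solve an $m$-step problem, related to the balancing games of [16].

For $1\le k\le m$ let $w_k=(s_k,u_{k+1})$, with $u_1=0$. Consider the equations $s_k-u_k=z_k$, and put $Zw=(H^{\otimes j}s,u)$. If $z$ vanishes before $n$, take $s_n=z_n$, $u_k=-z_k$ for $n<k\le m$, and all other entries zero. This gives $\|Zw\|_q\le m^{1/q}\|z\|_2=\sqrt2\|z\|_2$.

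Lemma 4 therefore supplies a rule $u_k=\phi_k(z_1,\dots,z_{k-1})$ for which all entries of $u$ and of $H^{\otimes j}(z+u)$ are at most $2\sqrt j\,\|z\|_2$ in modulus. Since $\|z\|_2\le m^{1/2-1/p}\|z\|_p$,
$$\|B^{\otimes j}(z+u)\|_p\le\tfrac12\|z\|_p,\qquad \|u\|_p\le2\sqrt{jm}\,\|z\|_p.\tag{9}$$

We use this rule to solve $x=Ax+Du+y$ on a tree of height $L$. Put $z_v=(Ax)_v+y_v$, so that $x_v=z_v+u_v$. Let $h$ be a multiple of $j$ with $h+j\le L$. For each node of height $h+j$, list its descendants of height $h$ as $v_1,\dots,v_m$. For each coordinate $i$ set
$$u_{v_k}(i):=\phi_k\big(z_{v_1}(i),\dots,z_{v_{k-1}}(i)\big).$$
Set all other entries of $u$ to zero. This is causal, since the intervals of $v_1,\dots,v_{k-1}$ end before that of $v_k$ begins.

Let a superscript $h$ collect the values at the nodes of height $h$. Then $z^0=y^0$. By (5) and (9), for $h$ as above,
$$\|z^{h+j}\|_p=\Big\|A^jx^h+\sum_{l=1}^jA^{j-l}y^{h+l}\Big\|_p\le\tfrac12\|z^h\|_p+2^j\sum_{l=1}^j\|y^{h+l}\|_p .$$
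Young's convolution inequality bounds the $\ell^p$ norm of the sequence $(\|z^0\|_p,\|z^j\|_p,\dots)$ by a constant times $\|y\|_p$.

For every multiple $h$ of $j$, the norms of $u^h$ and of $x^h,\dots,x^{h+j-1}$ are at most a constant times $\|z^h\|_p+\sum_{l=1}^{j-1}\|y^{h+l}\|_p$, with heights above $L$ omitted. In the input slots, $x=y$. All constants depend only on $j$. Using this right inverse on each tree gives $\tilde r_p(F^B)>0$, and Lemma 1 gives the controller. ∎

**Remark.** On $\ell^\infty$, the plant with $a=0.6$ can be stabilized, but not by a linear controller. The plant with $a=0.8$ has corona constant at least $0.2$, yet under every causal controller some bounded disturbance produces an unbounded output.

We can now list the spaces on which the corona theorem holds. For $1<p<2$ the obstruction is the asymmetry of Birkhoff–James orthogonality [12].

**Theorem 3.** *Let $1\le p\le\infty$.*

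*(i) The implication $\delta_p(F)>0\Rightarrow r_p(F)>0$ holds for all bounded causal rows if and only if $p\in\{1,2\}$. For every other $p$ it fails for a strictly causal scalar plant that no linear controller stabilizes.*

*(ii) Every bounded causal column satisfying (2) for some $\delta>0$ has a bounded causal linear left inverse if and only if $p\in\{2,\infty\}$.*

**Proof.** (i) For $p=2$ use (3). For $p=1$, apply (C) to the unit impulse at time $n$ and take the solution as the $n$th column of $K$. For $p>2$ use Theorem 2 with $2^{-1/p'}<a<2^{-1/p}$.

For $1<p<2$, let $b_0$ and $b_1$ be unit vectors proportional to $(1,2)$ and $(2^{p-1},-1)$. Then $\langle Jb_0,b_1\rangle=0$. On the other hand, $\langle Jb_1,b_0\rangle$ is a nonzero multiple of $2^{(p-1)^2}-2\neq0$.

The first relation and strict convexity give $\|b_0+tb_1\|_p>1$ for $t\ne0$. For $t=0$, the second gives
$$\|sb_0+b_1\|_p\ge1+s\langle Jb_1,b_0\rangle>(1+|s|^p)^{1/p}$$
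when $s$ is small and has the appropriate sign. Every matrix in the definition of $\kappa$ thus has norm greater than one. Since the minimum is attained, $\kappa>1=\beta$. Rescale $B$ so that $\beta<1<\kappa$, and apply Lemmas 2 and 3(a).

(ii) For $p=2$ use Theorem 1. For $p=\infty$, the functional $P_nGf\mapsto f_n$ has norm at most $1/\delta$. A Hahn–Banach extension to all signals on $[0,n]$ gives the $n$th row of a causal left inverse.

For the other values of $p$, take the example in (i) on $\ell^{p'}$. Transpose each block $F_L$ and reverse time within it. The direct sum of these columns satisfies (2). A bounded causal left inverse would compress to a left inverse of each block. By duality the $F_L$ would then have uniformly bounded causal linear right inverses, contrary to Lemma 3(a). ∎

## 4. Quantitative Bounds on the Margin

The factors in Section 3 have unbounded memory. Finite memory restores the corona theorem, at the following cost.

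**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $F$ be a causal row with two scalar entries and memory $W\ge1$. Suppose $\|F\|_p\le1$ and $\delta_p(F)\ge\delta>0$. Then*
$$r_p(F)\ge c\,\delta\,(\delta/W)^{2\sigma},\qquad 1\le p\le\infty,\tag{10}$$
$$\tilde r_p(F)\ge\frac{c\,\delta\,(\delta/W)^{\sigma}}{\sqrt{\min\{p,\ \ln(18W/\delta)\}}},\qquad 2\le p\le\infty.\tag{11}$$

**Proof.** We first introduce an exponential weight. The matrix $F(\lambda):=(e^{\lambda(t-s)}F_{ts})$ is a polynomial of degree at most $W$ in $e^\lambda$. For imaginary $\lambda$ it is an isometric conjugate of $F$, so its norm is at most one. The maximum principle gives $\|F(\lambda)\|_p\le e$ for $|\lambda|\le1/W$. By the Schwarz lemma, on that disc,
$$\|F(\lambda)-F\|_p\le4W|\lambda| .$$

Let $\Lambda=\lceil8W/\delta\rceil$, so that $16\le2\Lambda\le18W/\delta$. Then $\|F(1/\Lambda)-F\|_p\le\delta/2$. Successive approximation in (C) gives $\delta_p(F(1/\Lambda))\ge\delta/2$. Put
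$$E=\operatorname{diag}(e^{t/(2\Lambda)}),\qquad F'=EFE^{-1},\qquad I_j=[j\Lambda,(j+1)\Lambda).$$
The matrix $F'$ is banded with bounded entries, so it is bounded on every $\ell^q$.

Let $y$ be supported in $I_j\cap[n,\infty)$. Use (C) to solve $F(1/\Lambda)\bar w=Ey$, starting at time $\max(n,j\Lambda)$, and put $w=E^{-1}\bar w$. Then $F'w=y$ and
$$\|w|_{I_i}\|_p\le4\delta^{-1}e^{-(i-j)/2}\|y\|_p,\qquad i\ge j.$$
A block has at most $2\Lambda$ coordinates. Replacing $p$ by $q$ on both sides therefore costs at most a factor $(2\Lambda)^{|1/p-1/q|}$. Split a general $y$ into blocks and add the solutions. Young's inequality gives
$$\delta_q(F')\ge\tfrac1{12}\,\delta\,(2\Lambda)^{-|1/p-1/q|},\qquad 1\le q\le\infty.\tag{12}$$

For (10), take $q=2$. By (3), $F'$ has a causal linear right inverse $K'$ with $\|K'\|_2\le12(2\Lambda)^\sigma/\delta$. Then $K=E^{-1}K'E$ is a causal right inverse of $F$. Its block from $I_j$ to $I_i$, $i\ge j$, has $\ell^p$ norm at most
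$$e^{1/2}e^{-(i-j)/2}(2\Lambda)^\sigma\|K'\|_2 .$$
Summing over $i-j$ gives $\|K\|_p\le60(2\Lambda)^{2\sigma}/\delta$.

For (11), take $q=\min\{p,\ln(2\Lambda)\}\ge2$. Then (12) gives $\delta_q(F')\ge\delta/(12e)$. Since $\|y\|_q\le\|y\|_2$, Lemma 4 applies with $Z=I$ on every finite horizon. In the limit we obtain a causal right inverse $K'$ of $F'$ with
$$\|K'(y)\|_p\le\|K'(y)\|_q\le12e\sqrt q\,\delta^{-1}\|y\|_2 .$$
Define
$$K(y):=\sum_jE^{-1}K'\big(E\,y|_{I_j}\big).$$
The $j$th term vanishes before $I_j$, so $K$ is a well-defined causal right inverse of $F$. On $I_i$, that term has $p$-norm at most
$$12e^{3/2}\sqrt q\,\delta^{-1}\Lambda^\sigma e^{-(i-j)/2}\|y|_{I_j}\|_p .$$
Young's inequality gives (11). ∎

For $p>2$, periodic versions of the plants in Section 3 show that both exponents are optimal.

**Theorem 5.** *Let $2<p\le\infty$, $0<\delta\le1/8$ and $W\ge16$. Put $W_*=W/(4\log_2W)$. There is a periodic, strictly causal scalar plant whose row $F$ has memory $W$ and satisfies*
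$$\|F\|_p\le1,\qquad\delta_p(F)\ge\delta,\qquad r_p(F)\le W_*^{-2\sigma+8\delta},\qquad\tilde r_p(F)\le W_*^{-\sigma+8\delta}.$$

**Proof.** Let $L$ be the largest integer with $(L+1)2^{L+1}\le W$. Then $L\ge1$, $L+2\le\log_2W$ and $W<(L+2)2^{L+2}$. Hence $2^L\ge W_*\ge1$.

Take $\beta=1-4\delta\ge2^{-8\delta}$ and $B=\beta2^{-1/p}H$. Let $F$ be the periodic repetition of $F_L/4$. The first two inequalities follow from (4) and Lemma 2. The proof of Theorem 2(ii) gives $\kappa\ge\beta2^{2\sigma}$, so Lemma 3 yields
$$r_p(F)\le2^{-L(2\sigma-8\delta)},\qquad\tilde r_p(F)\le2^{-L(\sigma-8\delta)} .$$
Each stated bound follows when its exponent is negative. Otherwise it is trivial, since both margins are at most one. ∎

Thus, for $p>2$, no estimate $r_p\ge c(p,\delta)W^{-\alpha}$ with $\alpha<2\sigma$ can hold for all $\delta>0$. The same is true for $\tilde r_p$ with $\alpha<\sigma$. With $\delta=1/\log_2W$ and $W\geq256$, Theorems 4 and 5 agree up to powers of $\log W$.

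Finally, no assumption on the memory is needed when the corona constant is close to the norm.

**Theorem 6.** *For $1<p\le\infty$, $p\ne2$, there is a constant $C_p$, with $C_\infty=1$, such that $\|F\|_p\le1$ and $\delta_p(F)\ge\delta>0$ imply*
$$r_p(F)\ge\delta-C_p(1-\delta).$$

**Proof.** Applying (C) to impulses shows that each diagonal block $F_{nn}$ has $p'$-norm at least $\delta$. Hence there is a memoryless contraction $K_0$ such that all diagonal entries of $T=FK_0$ equal $\delta$. It suffices to prove
$$\|T-\delta I\|_p\le C_p(1-\delta).\tag{13}$$
Indeed, if the asserted margin is positive, a Neumann series then gives the required causal right inverse $K_0T^{-1}$.

For $p=\infty$, (13) follows from the row sums. For $p<\infty$, choose two-valued random variables $\xi,\zeta$ with
$$\mathbb E|\xi|^p=\mathbb E|\zeta|^p=1,\qquad\mathbb EJ\xi=0<\mathbb E\xi,\qquad\mathbb E\zeta=0<\mathbb EJ\zeta .$$
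To construct them, let $X$ take the values $2$ and $-1$ with probabilities $1/3$ and $2/3$. Since $p\neq2$, suitable multiples of $J^{-1}X$ and $X$ have these properties.

Let $f,g$ be finitely supported unit vectors in $\ell^p$. Let $z$ have independent entries, with $z_i$ distributed as $f_i\xi$ or as $g_i\zeta$, each with probability $1/2$. Then
$$1=\mathbb E\|z\|_p^p\ge\mathbb E\langle Tz,Jz\rangle=\delta+\tfrac14\,\mathbb E\xi\;\mathbb EJ\zeta\;\langle(T-\delta I)f,Jg\rangle .$$
Taking the supremum over $f,g$ proves (13). ∎

**Remark.** For each $p\notin\{1,2\}$ there is therefore a critical value of $\delta_p(F)/\|F\|_p$, strictly between $0$ and $1$, above which $r_p(F)$ must be positive. It is analogous to the critical constants studied by Nikolski [14] for commutative Banach algebras. For $p=\infty$ it lies in $[1/6,1/2]$. The upper bound is Theorem 6. The lower bound follows from Theorem 2 as $a\downarrow1/2$, since $\|F^{aH}\|_\infty=2+2a$.

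## 5. Conclusion

The corona characterization of the coprime factor margin extends from $\ell^2$ only to $\ell^1$ for left factorizations, and only to $\ell^\infty$ for right factorizations. For $p>2$, the corona condition on the left factors, causal stabilizability and linear stabilizability have three different thresholds within one family of scalar plants. For scalar left factors of memory $W$ and $p>2$, the worst loss of margin has exponent $1-2/p$ for linear controllers and $1/2-1/p$ for nonlinear ones, in the limit of small corona constant. We have not determined the best exponent for $1<p<2$, the best exponent at a fixed corona constant, or the exact critical constants.
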